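\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{Formulas for Exact Reconstruction in Finite-State Codes: Computable for Insertions or Deletions Alone, Undecidable for Nonbinary Channels with Enough of Both}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of distinct traces needed to reconstruct a codeword when every trace has suffered $a$ insertions and $b$ deletions. The numbers $a$ and $b$ are fixed, the length grows, and the code is finite-state, meaning that a finite automaton recognizes its codewords.

For every alphabet with at least three symbols and all $a,b$ above an absolute constant, we prove that no algorithm can decide whether a proposed polynomial number of traces suffices at every length. It is also undecidable whether the required number is eventually a quasi-polynomial in the length. Both facts follow from a theorem that embeds arbitrary integer polynomial optimization into the intersection of two error balls. For insertions alone or deletions alone, over any alphabet, we prove the opposite. Every finite-state code has an eventually quasi-polynomial formula, and an algorithm finds it.
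\end{abstract}

\section{Introduction}
Suppose that a codeword of length $n$ is sent many times through a channel that makes $a$ insertions and $b$ deletions. Let $N_{a,b}(\cC,n)$ be the largest number of outputs, or traces, that two different codewords of the code $\cC$ can share. One more distinct trace than this guarantees reconstruction. We ask the following question. When is there an exact formula for this number, and when can it be found?

Our main result is that the number can be as complicated as integer polynomial optimization. Let $f$ be an integer polynomial in $\nu$ variables. Assume that the alphabet has at least three symbols and that $a$ and $b$ exceed a bound depending only on $\nu$ and the degree of $f$. We construct a finite-state code $\cC$ such that, for every $m\geq0$,
\begin{equation}\label{eq:main}
N_{a,b}(\cC,n_0+Mm)=P(m)+K\max_{\substack{k\in\N^\nu\\ k_1+\dots+k_\nu=m}}f(k).
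\end{equation}
Here $P$ is a polynomial and $n_0,M,K$ are positive integers. It follows that, for one fixed channel, no algorithm can check proposed formulas for all finite-state codes. Our second result shows that this behavior needs both kinds of error. If $a=0$ or $b=0$, every finite-state code has a computable formula.

The reconstruction problem is due to Levenshtein, who solved it for uncoded words under insertions and under deletions \cite{Lev1,Lev2}. Sala, Gabrys, Schoeny, and Dolecek \cite{Sala} found the exact worst case for insertions over all codes of a given minimum edit distance. They asked what happens for particular codes and remarked on how rare exact formulas are in this area. They also considered the channel with equally many insertions and deletions, judged it apparently intractable, and gave a lower bound. Our results address these three points for finite-state codes.

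For deletions, Gabrys and Yaakobi \cite{GY} settled the case of binary single-deletion codes, and Pham, Goyal, and Kiah \cite{PGK} found the binary asymptotics at every distance. Recent work treats larger alphabets \cite{WLF}, constraints on the number of runs \cite{SG}, and the possible intersection sizes \cite{SZ}. Channels that mix error types have been analyzed for particular small numbers of insertions or deletions \cite{AY,SCQ,BEY}. We know of no earlier theorem that covers all finite-state codes, and of no earlier undecidability result for this problem.

Several of our tools are borrowed. Reductions from Hilbert's tenth problem are classical for weighted automata \cite{SS}. There one may choose the counting automaton freely, whereas here the channel fixes it and only the codewords can be chosen. Heavy markers that constrain optimal alignments are common in hardness proofs for edit distance \cite{BK}. From \cite{Sala} we use a recursion for common supersequences and an identity for alternating words.

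Section II sets up the problem. Section III proves \eqref{eq:main} and derives undecidability. Section IV treats insertions alone and deletions alone. Section V concludes, and two proofs are deferred to the Appendix.

\section{Preliminaries}

\subsection{Problem Setup}
Let $\F_q=\{0,\dots,q-1\}$. The sets of words obtained from $X$ by $a$ insertions and by $b$ deletions are $I_a(X)$ and $D_b(X)$. The set of possible traces of $X$ is
\[
B_{a,b}(X)=\bigcup_{U\in D_b(X)}I_a(U),
\]
and we always write $t=a+b$. The edit distance $d_e$ counts insertions and deletions.

A code is a set $\cC$ of words over $\F_q$. It is \emph{finite-state} if it is the language of a finite automaton, and algorithms receive it in that form. Run-length-limited codes, codes with finitely many forbidden substrings, and the set of all words are examples. For $\ell\geq1$, put
\[
N_{a,b}(\cC,n,\ell)=\max_{\substack{X,Y\in\cC\cap\F_q^n\\ d_e(X,Y)\geq2\ell}}|B_{a,b}(X)\cap B_{a,b}(Y)|,
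\]
with value $0$ if there is no such pair. Then $N_{a,b}(\cC,n)=N_{a,b}(\cC,n,1)$.

A function of $n$ is \emph{eventually quasi-polynomial} if, for some modulus and all large $n$, it agrees with a polynomial on each residue class. This is our meaning of an exact formula. For example, when $\cC$ is the set of all words, the main theorem of \cite{Sala} gives
\[
N_{t,0}(\cC,n,\ell)=\sum_{j=\ell}^t\sum_{i=0}^{t-j}\binom{2j}{j}\binom{t+j-i}{2j}\binom{n+t}{i}(q-1)^i(-1)^{t+j-i},
\]
which is a polynomial in $n$ for fixed $q,t,\ell$.

\subsection{Notation}
We write $\N=\{0,1,\dots\}$ and $|k|=k_1+\dots+k_\nu$. Powers of letters and words denote repetition, so $2^3$ is the word $222$ when it occurs inside a word.

An \emph{alignment} of $U$ and $V$ is an order-preserving matching of equal letters. It is \emph{optimal} if it matches as many letters as possible. A \emph{merge} of $U$ and $V$ is a word obtained from an optimal alignment as follows. Write each matched letter once, together with any selection of the unmatched letters, in an order consistent with both words. The merge has \emph{type} $(\alpha,\beta)$ if it keeps $\alpha$ unmatched letters of $U$ and $\beta$ unmatched letters of $V$. Merges are counted as words, without multiplicity.

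\subsection{Basic Claims}
\begin{claim}\label{cl:merge}
The type of a merge does not depend on how it is formed. Moreover, let $X,Y\in\F_q^n$. If $d_e(X,Y)>2t$, then $B_{a,b}(X)\cap B_{a,b}(Y)$ is empty. If $d_e(X,Y)=2t$, it is the set of merges of type $(a,a)$.
\end{claim}
\begin{IEEEproof}
Let $\lambda$ be the length of a longest common subsequence of $U$ and $V$. Suppose that $Z$ shares a subsequence of length $i$ with $U$ and one of length $j$ with $V$. The positions of $Z$ used by both give an alignment of $U$ and $V$, so
\begin{equation}\label{eq:ij}
i+j-|Z|\leq\lambda .
\end{equation}
A merge of type $(\alpha,\beta)$ gives equality with $i=\lambda+\alpha$ and $j=\lambda+\beta$. These are therefore the largest possible $i$ and $j$, and they depend only on $Z$.

A word $Z$ lies in both balls exactly when $|Z|=n+a-b$ and we can take $i=j=n-b$. Then \eqref{eq:ij} gives $\lambda\geq n-t$, that is, $d_e(X,Y)\leq2t$. If equality holds, the shared positions form an optimal alignment and every position of $Z$ is used. Hence $Z$ is a merge of type $(a,a)$. Conversely, such a merge has the required length and subsequences.
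\end{IEEEproof}

The next fact is the simplest case of the identity for alternating words in \cite[Sec.~V-B]{Sala}. It lets a count of traces measure the length of a word.

\begin{claim}\label{cl:alt}
The words $(01)^{s+1}$ and $(01)^s$ have exactly $2s+4$ merges.
\end{claim}
\begin{IEEEproof}
The two words are themselves merges. Every other merge arises by one deletion from $(01)^{s+1}$. The $2s+2$ possible deletions give different words. Each is a merge, since deleting the other letter of the same pair $01$ leaves $(01)^s$.
\end{IEEEproof}

We view a pair of words of equal length as one word over $\F_q\times\F_q$. The following lemma is a standard consequence of counting paths in an automaton. Its proof is in the Appendix.

\begin{lemma}\label{lem:pump}
From $q,a,b$ one can compute a positive integer $M_0$ with the following property. Let $M'$ be a positive multiple of $M_0$, let $u_j,w_j$ be fixed words over $\F_q\times\F_q$, and let
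\[
(X,Y)=u_0\,w_1^{M'(k_1+1)}u_1\cdots w_\nu^{M'(k_\nu+1)}u_\nu .
\]
Then $|B_{a,b}(X)\cap B_{a,b}(Y)|$ is a polynomial function of $k\in\N^\nu$.
\end{lemma}

\section{The Insertion/Deletion Channel}
We now state the main result.

\begin{theorem}\label{thm:main}
For all positive integers $\nu,d$ there is a computable $t_0(\nu,d)$ such that the following holds. Let $q\geq3$, let $a,b\geq t_0(\nu,d)$, and let $f\in\mathbb{Z}[k_1,\dots,k_\nu]$ have total degree at most $d$. Then one can compute a finite-state code $\cC$, positive integers $n_0,M,K$, and an integer polynomial $P$ such that:
\begin{enumerate}
\item the codeword lengths are the numbers $n_0+Mm$ with $m\in\N$;
\item at each of these lengths, the minimum edit distance is $2(a+b)$;
\item equation \eqref{eq:main} holds for every $m\in\N$.
\end{enumerate}
\end{theorem}

The theorem includes the case $a=b$ considered in \cite{Sala}, over nonbinary alphabets. The code corrects $t-1$ insertions and deletions, so the channel exceeds its capability by just one error. For insertions alone, the formula of \cite{Sala} bounds the number of shared traces in that situation by the constant $\binom{2t}{t}$.

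\subsection{Proof}
We construct two words $X,Y$ that contain long alternating \emph{stretches}. The lengths of some stretches are the variables. The optimal alignments fall into classes called \emph{lanes}, one for each monomial. A lane must skip a prescribed number of pairs $01$ in each stretch, and each skip contributes a factor of the order of the stretch's length. One further stretch for each lane sets the coefficient of its monomial. Finally, two long runs make the sets of traces from different lanes disjoint, so that the contributions add exactly.

\emph{Parameters.} A lane is a vector $\mu\in\N^\nu$ with $|\mu|\leq d$. Let $L$ be the number of lanes, and give them distinct numbers $\iota(\mu)\in\{0,\dots,L-1\}$. There are $J=\nu+L$ stretches. The first $\nu$ are \emph{variable stretches}, and each lane owns one of the remaining \emph{coefficient stretches}.

The \emph{rise} $e_{\mu,j}$ of lane $\mu$ on stretch $j$ is $\mu_j$ for $j\leq\nu$. It is $1$ on the lane's own coefficient stretch and $0$ on the others. The total rise is $E_\mu=|\mu|+1\leq d+1$. Define
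\begin{gather*}
W=d+2,\qquad \Sigma=\sum_\mu(2JW+E_\mu),\qquad G=\Sigma+W,\qquad \Delta=GL,\\
\tau_Y=\Delta+\Sigma-2JW,\qquad \tau_X=\tau_Y+J\Delta,\qquad t_0=\tau_X+1 .
\end{gather*}
These numbers depend only on $\nu$ and $d$. Fix $a,b\geq t_0$, and note that $(J+1)\Delta\leq t$.

\emph{The words.} We take
\[
X=01\,2^{x_1}\;01\,2^{x_2}\cdots01\,2^{x_H}\;0^\Delta,\qquad
Y=0^\Delta\;01\,2^{y_1}\;01\,2^{y_2}\cdots01\,2^{y_H}.
\]
The $i$th pair $01$, with the letters $2$ that follow it, is \emph{cell} $i$. Thus the cell number of a letter $2$ equals the number of letters $1$ before it.

A stretch is an interval of at least $d+1$ cells with $x_i=y_i=0$. A \emph{site} is an interval of $5t$ cells. If its first cell is $p$, its nonzero exponents are given by one of the following rules.
\begin{itemize}
\item A \emph{pin} of offset $D\in[0,\Delta]$ and weight $w$ has $y_p=x_{p+D}=w$.
\item A \emph{comb} has $y_p=\dots=y_{p+t}=1$ and $x_p=\dots=x_{p+t+\Delta}=1$.
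\item The \emph{$X$-reserve} has $x_p=t-\tau_X$, and the \emph{$Y$-reserve} has $y_p=t-\tau_Y$.
\end{itemize}
All letters $2$ of a site lie in cells $p,\dots,p+2t$.

For $j=1,\dots,J$ in turn, we lay down one pin for each lane, then stretch $j$, then another pin for each lane, and then a comb. The pins of lane $\mu$ before and after stretch $j$ have offsets
\[
G\iota(\mu)+\sum_{i<j}e_{\mu,i}\qquad\text{and}\qquad G\iota(\mu)+\sum_{i\leq j}e_{\mu,i}.
\]
At a coefficient stretch, the two sites next to the stretch are the pins of its owner. Otherwise the pins come in any fixed order. The first pin of lane $\mu$ has weight $W+E_\mu$, and its other pins have weight $W$. The total weight of all pins is then $\Sigma$. The $X$-reserve and the $Y$-reserve are placed directly after the first comb.

Since $\tau_X-\tau_Y=J\Delta$, the words $X$ and $Y$ have equal length.

\begin{lemma}\label{lem:lanes}
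We have $d_e(X,Y)=2t$. Every optimal alignment matches all pins of one lane, each completely to its counterpart, and matches no other pin letter. It also matches every letter $0$ or $1$ of $Y$ between the first and last pins of that lane. Every lane occurs in this way.
\end{lemma}
\begin{IEEEproof}
Fix a lane $\mu$, with first offset $D$ and last offset $D+E_\mu$. Match $D$ leading zeros of $Y$ to the zeros of the first $D$ cells of $X$. Continue cell by cell, skipping $e_{\mu,j}$ cells of $X$ while passing stretch $j$ of $Y$. Match the zeros of the last $D+E_\mu$ cells of $Y$ to trailing zeros of $X$. The pins of $\mu$ and all comb letters of $Y$ are matched along the way. The number of unmatched letters of $Y$ is
\[
(\Delta-D)+(D+E_\mu)+(\Sigma-2JW-E_\mu)+(t-\tau_Y)=t .
\]

Now take any alignment that leaves $u\leq t$ letters of each word unmatched. If a letter $2$ in cell $i$ of $Y$ is matched to one in cell $i+D$ of $X$, call $D$ its offset. Counting the preceding letters $1$ gives $|D|\leq t$. Hence letters $2$ are matched only within a site. In particular, the reserves are unmatched, and a matched pin letter has the offset of its pin. Some letter $2$ is matched, because a comb contains more than $t$ of them.

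Let $D_1,\dots,D_r$ be the offsets of the matched letters $2$, in order. Before the first, at least $\Delta-D_1$ zeros of $Y$ are unmatched. After the last, at least $D_r$ ones of $Y$ are unmatched. Between the $i$th and the next, at least $2\max(D_i-D_{i+1},0)$ zeros and ones of $Y$ are unmatched. These bounds add up to $\Delta+v$, where $v=\sum_i|D_{i+1}-D_i|$. If $w$ pin letters of $Y$ are matched, it follows that
\begin{equation}\label{eq:cost}
t\geq u\geq\Delta+v+(\Sigma-w)+(t-\tau_Y)=t+2JW+v-w .
\end{equation}

Offsets of pins from different lanes differ by at least $G-d-1>\Sigma\geq w$. By \eqref{eq:cost}, the matched pin letters therefore belong to a single lane $\mu$. If one of its pins had no matched letter, then $w\leq2JW+E_\mu-W<2JW$, again contradicting \eqref{eq:cost}. So every pin of $\mu$ has a matched letter, and $v\geq E_\mu$.

Since $w\leq2JW+E_\mu$, equality holds throughout \eqref{eq:cost}. Thus $u=t$, the pins of $\mu$ are completely matched, and $v=E_\mu$. The last equality forces the offsets to be nondecreasing. The bounds between consecutive matched letters $2$ are then zero, and they are attained. This proves the statement about the letters $0$ and $1$.
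\end{IEEEproof}

\begin{lemma}\label{lem:count}
Let variable stretch $j$ have $s_j$ cells, and let the coefficient stretch of lane $\mu$ have $c_\mu$ cells. Then
\begin{equation}\label{eq:count}
|B_{a,b}(X)\cap B_{a,b}(Y)|=\sum_\mu(10t+2c_\mu+4)\prod_{j=1}^\nu g_{\mu,j}(s_j),
\end{equation}
where the positive functions $g_{\mu,j}$ do not depend on the lengths of the coefficient stretches, and $g_{\mu,j}(s)=\Theta(s^{\mu_j})$.
\end{lemma}
\begin{IEEEproof}
By Claim~\ref{cl:merge} and Lemma~\ref{lem:lanes}, we must count merges $Z$ of type $(a,a)$. Such a word differs from each of $X,Y$ by $t$ edits. A letter $2$ from the site starting at $p$ is therefore preceded in $Z$ by between $p-t$ and $p+3t$ ones. These ranges are disjoint for different sites. So $Z$ alone determines the site of each of its letters $2$.

Fix a lane $\mu$, and cut $X$ and $Y$ at its pins into pairs of \emph{pieces}. The optimal alignments in this lane are obtained by aligning each pair of pieces optimally. Its merges are concatenations of merges of the pieces, separated by the pins. For a merge of type $(a,a)$ this factorization is unique, because the pins can be located in $Z$.

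Call a pair of pieces \emph{level} if it lies between two pins with the same offset $D$. By Lemma~\ref{lem:lanes}, its zeros and ones are matched cell by cell. A merge of this pair is specified by choosing, in each cell, a number of letters $2$ between $y_i$ and $x_{i+D}$. The number of merges is thus $\prod_i(|x_{i+D}-y_i|+1)$, which is independent of all stretch lengths.

Both reserves lie in one level pair. Outside the reserves, $X$ has $\tau_X$ unmatched letters and $Y$ has $\tau_Y$. Make all choices except how many reserve letters to keep, and let their total type be $(\alpha,\beta)$. Since $a,b>\tau_X\geq\tau_Y$, we have
\[
1\leq a-\alpha\leq t-\tau_X,\qquad 1\leq a-\beta\leq t-\tau_Y .
\]
So exactly one choice at the reserves produces type $(a,a)$, and it keeps at least one letter of each reserve. The number of traces in lane $\mu$ is therefore the product of the numbers of merges of its pieces, divided by $(t-\tau_X+1)(t-\tau_Y+1)$.

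The number of ones in $Z$ between the two reserves is $5t+D$, where $D$ is the offset of that level pair. This number determines the lane. Hence different lanes give disjoint sets of traces.

It remains to count the merges of the other pieces. The first and last pairs contain no stretch and contribute constants. The pair containing the lane's own coefficient stretch is $(01)^{s+1},(01)^s$ with $s=5t+c_\mu$. By Claim~\ref{cl:alt}, it contributes $10t+2c_\mu+4$.

Finally, consider the pair containing variable stretch $j$, with $e=\mu_j\geq1$. It depends only on $s_j$. Its letters $2$ belong to pins of other lanes and are unmatched. Its optimal alignments are therefore the embeddings of $(01)^s$ in $(01)^{s+e}$, where $s-s_j$ is constant. An embedding skips letters in gaps of even length, so it has at most $e$ gaps. There are thus $O(s_j^e)$ embeddings, each with a bounded number of merges.

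For a lower bound, choose $e$ cells of the stretch in $Y$, and skip one cell of $X$ before each. Keep the zeros of the skipped cells and no other unmatched letter. The $\binom{s_j}{e}$ choices give different merges. This pair therefore contributes $\Theta(s_j^e)$. Absorbing the constant factors into $g_{\mu,1}$ gives \eqref{eq:count}.
\end{IEEEproof}

We can now prove Theorem~\ref{thm:main}.

\begin{IEEEproof}
Choose a multiple $M'$ of $M_0$ with $M'\geq5t(L+2)$. Set $s_j=M'(k_j+2)$, call the resulting words $X(k),Y(k)$, and write $Q_\mu(k)=\prod_jg_{\mu,j}(s_j)$.

The positions of a stretch in $X$ and in $Y$ differ by at most $(J+1)\Delta\leq t$. With $M'$ cells, the two copies already overlap in two consecutive columns. Repeating those columns lengthens the stretch by one cell in both words. Lemma~\ref{lem:pump} thus shows that \eqref{eq:count} is a polynomial in $k$ for every fixed choice of the $c_\mu$. Increasing one $c_\mu$ by one and subtracting shows that each $Q_\mu$ is a polynomial.

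By Lemma~\ref{lem:count}, $Q_\mu$ is a product of polynomials in the single variables $k_j$, of degrees $\mu_j$, with positive leading coefficients. It can be computed by interpolation, and
\[
Q_\mu(k)=\gamma_\mu k_1^{\mu_1}\cdots k_\nu^{\mu_\nu}+\text{terms of smaller total degree},\qquad\gamma_\mu>0 .
\]
So the $Q_\mu$ form a basis of the rational polynomials of degree at most $d$.

In this basis, $|k|^i$ has positive coefficients for $|\mu|=i$ and zero coefficients for $|\mu|>i$. Add to $f$ large integer multiples of $|k|^d,|k|^{d-1},\dots,1$, in that order. We obtain $f(k)+P_0(|k|)$ with all coefficients positive. Choose $K$ so that $K$ times each coefficient is an even integer of size at least $10t+2d+6$. We can then choose the $c_\mu$ so that \eqref{eq:count} becomes
\begin{equation}\label{eq:pair}
|B_{a,b}(X(k))\cap B_{a,b}(Y(k))|=KP_0(|k|)+Kf(k).
\end{equation}

Let $\cC=\{X(k),Y(k):k\in\N^\nu\}$. This code is finite-state, since it consists of two fixed patterns in which $(01)^{M'}$ may be repeated freely at $\nu$ places. Both $X(k)$ and $Y(k)$ have length $n_0+M|k|$, where $M=2M'$.

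Consider two codewords of equal length with parameters $k\neq k'$. Let $j$ be the first index at which they differ, say $k_j<k'_j$. In the first word, the comb after stretch $j$ lies between $5tL$ and $5t(L+1)$ cells beyond the end of that stretch. In the second word, stretch $j$ continues for at least $M'$ more cells. So the second word has no letter $2$ within $t$ cells of this comb. An alignment with at most $t$ unmatched letters in each word could match none of the comb's letters $2$, and there are more than $t$ of them. The distance therefore exceeds $2t$, and the two words share no trace.

Only the pairs $X(k),Y(k)$ remain. Maximizing \eqref{eq:pair} over $|k|=m$ proves the theorem with $P=KP_0$.
\end{IEEEproof}

\subsection{Corollaries}
Let $h(k)$ be a nonnegative integer polynomial in at least two variables, one of which is called $y$. Put $f=-(y-1)^2-yh$. Then $f=-1$ when $y=0$, $f=-h$ when $y=1$, and $f\leq-1$ when $y\geq2$. Theorem~\ref{thm:main} gives a code with
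\begin{equation}\label{eq:switch}
N_{a,b}(\cC,n_0+Mm)=
\begin{cases}
P(m),&\text{if $h$ has a zero with $y=1$ and $|k|=m$},\\
P(m)-K,&\text{otherwise.}
\end{cases}
\end{equation}

\begin{corollary}[Undecidability]\label{cor:und}
There is an absolute constant $t_*$ such that, for every fixed $q\geq3$ and $a,b\geq t_*$, each of the following is undecidable. The input is a finite-state code $\cC$ and, where needed, a rational polynomial $p$.
\begin{enumerate}
\item Do $p(n)$ distinct traces suffice at every codeword length $n$?
\item Is $N_{a,b}(\cC,n)=p(n)$ at every codeword length $n$?
\item Is $N_{a,b}(\cC,n)$ eventually quasi-polynomial?
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is a fixed integer polynomial $g(e,x_1,\dots,x_r)$ for which it is undecidable, given $e\in\N$, whether $g(e,x)=0$ has a solution $x\in\N^r$. Given $e$, use the variables $k=(x,w,y,z)$ and take
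\[
h=g(e,x)^2+(|k|-w^2)^2 .
\]
The number of variables and the degree of $f$ are bounded independently of $e$, so one threshold $t_*$ serves for all $e$.

If there is no solution, the second case of \eqref{eq:switch} holds for every $m$. If there is one, the first case holds for all large squares $m$, since $z$ can make up the sum. It holds for no nonsquare. An infinite set of squares is not eventually periodic, so $N_{a,b}(\cC,n)$ is then not eventually quasi-polynomial.

Let $p_0(n)=P((n-n_0)/M)-K$. Use $p=p_0+1$ in the first question and $p=p_0$ in the second. All three answers are yes exactly when $g(e,x)=0$ has no solution.
\end{IEEEproof}

\begin{corollary}[Primes]
For $q\geq3$ and all sufficiently large $a$ and $b$, there are a finite-state code, positive integers $n_0,M,K$, and a polynomial $P$ such that $N_{a,b}(\cC,n_0+Mm)$ equals $P(m)$ for composite $m$ and $P(m)-K$ for prime $m$.
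\end{corollary}
\begin{IEEEproof}
In \eqref{eq:switch}, take $k=(x,w,y,z)$ and $h=((x+2)(w+2)-|k|)^2$.
\end{IEEEproof}

\section{Insertions or Deletions Alone}
With only one kind of error, exact formulas always exist.

\begin{theorem}\label{thm:one}
Let $q\geq2$ and $t\geq\ell\geq1$, and let $(a,b)$ be $(t,0)$ or $(0,t)$. For every finite-state code $\cC$, the function $N_{a,b}(\cC,n,\ell)$ is eventually quasi-polynomial in $n$. The modulus, the polynomials, and a length from which they apply can be computed from $q,t,\ell$ and $\cC$.
\end{theorem}

In particular, all three questions of Corollary~\ref{cor:und} are decidable for these channels. Taking $\cC$ to be the set of all words gives a procedure that produces the deletion formula sought in \cite{Sala} for any fixed $q,t,\ell$.

The proof factors the generating function of an intersection into that of a single ball and a correction drawn from a finite set. Define
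\[
F(U,V)=\sum_Z\zeta^{\,|\,2|Z|-|U|-|V|\,|},
\]
where $Z$ runs over the common supersequences of $U,V$ in the insertion case and over their common subsequences in the deletion case. The lowest power of $\zeta$ that occurs is $\zeta^{d_e(U,V)}$. For words of equal length, only even powers occur, and the coefficient of $\zeta^{2t}$ is the number of shared traces. Put
\[
F(U)=F(U,U),\qquad R(U,V)=\frac{F(U,V)}{F(U)},\qquad \log F(U)=\sum_{j\geq1}L_j(U)\zeta^{2j}.
\]
These are well-defined formal series, because $F(U)$ has constant term $1$.

\begin{lemma}\label{lem:factor}
Let $T=2t+1$. For either channel, the following hold.
\begin{enumerate}
\item $R(U,V)$ takes finitely many values modulo $\zeta^T$. One can construct a finite automaton that reads two words of equal length in parallel and outputs this value.
\item For $j\leq t$, $L_j(X)$ is a constant plus a sum of rational weights, one for each position of $X$. Each weight is computable from the last $T^2$ letters up to that position. For nonempty $X$, we have $L_1(X)\geq1$ and $|L_j(X)|\leq CL_1(X)$, with $C$ computable from $q,t$.
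\end{enumerate}
\end{lemma}

The lemma is proved in the Appendix. We use it to prove Theorem~\ref{thm:one}.

\begin{IEEEproof}
Group the pairs of codewords of equal length by the value $\Gamma$ of $R$ modulo $\zeta^T$. Pairs with $\Gamma=0$ share no trace. Otherwise the lowest term of $\Gamma$ is $\gamma\zeta^{2\delta}$, where $\gamma\geq1$ and $2\delta$ is the distance of the pair. We keep the groups with $\delta\geq\ell$.

Fix such a group and put $s=t-\delta$. The number of shared traces is
\[
\Psi(L)=[\zeta^{2t}]\;\Gamma\exp\Big(\sum_jL_j\zeta^{2j}\Big),\qquad L_j=L_j(X).
\]
This is a fixed polynomial in $L_1,\dots,L_s$. If $L_j$ is given weight $j$, each of its monomials has weight at most $s$.

We claim that there is a computable $C'$ with the following property. If two attainable vectors $L,L'$ agree before coordinate $j\leq s$ and $L'_j\geq L_j+C'$, then $\Psi(L')>\Psi(L)$.

For $j=1$, the bounds $|L_i|\leq CL_1$ give $\Psi(L)=\gamma L_1^s/s!+O(L_1^{s-1})$. Since $(L'_1)^s-L_1^s\geq C'(L'_1)^{s-1}$, the claim follows. For $j\geq2$, only monomials containing some $L_i$ with $i\geq j$ can change. Apart from $L_jL_1^{s-j}$, these have total degree at most $s-j$. Hence
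\[
\Psi(L')-\Psi(L)=\frac{\gamma(L'_j-L_j)}{(s-j)!}L_1^{s-j}+O(L_1^{s-j}),
\]
which is positive for large $C'$. All implied constants are computable.

By Lemma~\ref{lem:factor}, the group is recognized by a finite automaton. We may arrange that $(n,L_1,\dots,L_s)$ is an affine function of the numbers of times its transitions are used. Parikh's theorem \cite{Par} says that the possible vectors of transition counts form an effectively semilinear set. After clearing denominators, the set of attainable $(n,L_1,\dots,L_s)$ is therefore effectively definable in Presburger arithmetic, the first-order theory of the integers with addition and order \cite{GS}.

At a maximizer for length $n$, each $L_j$ is within $C'$ of its largest attainable value given $n,L_1,\dots,L_{j-1}$. There are finitely many possible lists of these deficits, since denominators are bounded. Each list specifies a Presburger-definable partial function $n\mapsto(L_1,\dots,L_s)$. The graph of such a function is effectively semilinear \cite{GS}. So, for a computable modulus and beyond a computable length, the function is affine or undefined on each residue class.

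Substituting in $\Psi$ and collecting all groups gives finitely many polynomials on each residue class. Their maximum, together with $0$, is $N_{a,b}(\cC,n,\ell)$. One of them is largest from a computable point onward.
\end{IEEEproof}

For insertions, the factorization also constrains codes that are not finite-state, such as the Varshamov--Tenengolts codes examined in \cite{Sala}.

\begin{corollary}
For each $q\geq2$ and $t\geq1$ there is a computable finite list of polynomials such that, for every code $\cC$ and every $n$, the number $N_{t,0}(\cC,n)$ is the value at $n$ of a polynomial on the list.
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:insball} below, the polynomials are $[\zeta^{2t}]\,\Gamma\,(1-(q-1)\zeta^2)^{-n}(1-q\zeta^2)^{-1}$, for the finitely many values of $\Gamma$, including $0$.
\end{IEEEproof}

\section{Conclusion}
For finite-state codes and a fixed number of insertions, or a fixed number of deletions, an exact formula for the number of traces always exists and can be computed. Once sufficiently many errors of both kinds occur over a nonbinary alphabet, such a formula may not exist, and no algorithm can tell whether it does.

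The constant $t_*$ is very large, and the codes in Theorem~\ref{thm:main} are built for the proof and have rate zero. We have not settled the mixed channel for binary words or for small $a$ and $b$. Our results also leave room for a formula in the mixed channel when the only constraint on the code is its minimum distance. Finding the smallest channel for which undecidability appears is a natural next problem.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:pump}}
\begin{IEEEproof}
Pad $X$, $Y$, and a candidate trace $Z$ with blanks to length $|X|+a$. A nondeterministic finite automaton reading them in parallel can check that $Z$ lies in both balls. It guesses the edits and stores the last $t$ letters of each word. Determinize this automaton and remove the states that lie on no accepting path. Let $S$ be the number of remaining states.

For a word $w$ over $\F_q\times\F_q$, let $A(w)$ be the $S\times S$ matrix whose $(i,j)$ entry counts the segments of $Z$ that, read with $w$, lead from state $i$ to state $j$. Then $A(ww')=A(w)A(w')$. The number of shared traces is a fixed linear function of $A((X,Y))$.

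The segments counted by one entry of $A(w)^k$ extend to distinct shared traces of a single pair of length $O(k)$. Each entry is therefore $O(k^t)$, and all eigenvalues of $A(w)$ have modulus at most $1$. By Kronecker's theorem, the nonzero eigenvalues of this integer matrix are roots of unity, of degree at most $S$.

Choose $M_0\geq S$ divisible by the orders of all such roots of unity. Then $A(w)^{M'}$ is similar to the direct sum of a zero matrix and a unipotent matrix. The entries of $A(w)^{M'(k+1)}$ are thus polynomials in $k\geq0$. Multiplying the matrices proves the lemma.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:factor}}
\begin{IEEEproof}
We prove the statements about values modulo $\zeta^T$ for every $T\geq0$, by induction on $T$. The letters $c,c'$ are always different.

\emph{Insertions.} Splitting common supersequences by their last letter, as \cite[Claim 4]{Sala} does by their first, gives
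\begin{align*}
F(Uc,Vc)&=\kappa F(U,V),\qquad\text{where }\kappa=(1-(q-1)\zeta^2)^{-1},\\
(1-(q-2)\zeta^2)F(Uc,Vc')&=\zeta F(U,Vc')+\zeta F(Uc,V).
\end{align*}
In particular,
\begin{equation}\label{eq:insball}
F(U)=\kappa^{|U|}(1-q\zeta^2)^{-1}.
\end{equation}
So $L_j(U)=(|U|(q-1)^j+q^j)/j$, which proves part 2. The recursions also give
\[
R(Uc,Vc)=R(U,V),\qquad R(Uc,Vc')=\zeta\,\frac{\kappa^{-1}R(U,Vc')+R(Uc,V)}{1-(q-2)\zeta^2}.
\]
Remove the longest common suffix of two words. If one of them becomes empty, then $R\equiv0$ modulo $\zeta^T$ unless the other has fewer than $T$ letters left. Otherwise $R$ modulo $\zeta^T$ is determined by two values of $R$ modulo $\zeta^{T-1}$. Finiteness follows by induction.

\emph{Deletions.} If $c$ occurs in $U$, write $U=U'cU''$ with $c$ absent from $U''$, and let $u=|U''|$. Define $V'$ and $v$ in the same way. Inclusion--exclusion gives
\begin{align}
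F(Uc,Vc')&=\zeta F(U,Vc')+\zeta F(Uc,V)-\zeta^2F(U,V),\label{eq:diff}\\
F(Uc,Vc)&=(1+\zeta^2)F(U,V)-\zeta^{2+u+v}F(U',V').\label{eq:same}
\end{align}
For \eqref{eq:diff}, a common subsequence cannot end in both $c$ and $c'$. For \eqref{eq:same}, the common subsequences are those of $U,V$, with or without $c$ appended. The words counted twice are those of $U',V'$ with $c$ appended. That term is omitted if $c$ is missing from $U$ or $V$.

Let $\rho(Uc)=F(Uc)/F(U)$. By \eqref{eq:same},
\[
\rho(Uc)=1+\zeta^2-\zeta^{2+2u}F(U')/F(U).
\]
Modulo $\zeta^T$, the last term matters only if $u<T$. It then involves at most $T$ preceding values of $\rho$, each needed only modulo $\zeta^{T-2}$. By induction, $\rho$ modulo $\zeta^T$ depends only on the last $T^2$ letters.

The coefficient of $\zeta^2$ in $\rho(Uc)$ is $1$ if $c$ starts a run and $0$ otherwise. If $U$ ends in $c$, then $\rho(Uc)-1=\zeta^2(1-1/\rho(U))$. So $\rho\equiv1$ modulo $\zeta^T$ after the first $T$ letters of a run. Since $\log F(X)$ is the sum of $\log\rho$ over the nonempty prefixes of $X$, part 2 follows, with $L_1(X)$ equal to the number of runs.

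Next put $\eta(Uc,Vc)=R(Uc,Vc)-R(U,V)$. Equation \eqref{eq:same} yields
\begin{equation}\label{eq:eta}
\eta(Uc,Vc)=\zeta^{2+u}\,\frac{F(U')}{F(Uc)}\,\big(\zeta^uR(U,V)-\zeta^vR(U',V')\big).
\end{equation}
This is zero if $c$ is missing from $U$, and its last term is omitted if $c$ is missing only from $V$. By induction, $\eta$ takes finitely many values modulo $\zeta^T$.

We claim that $\eta(Uc,Vc)\equiv0$ modulo $\zeta^T$ if $U,V$ have a common suffix of length $T^2$. This is clear for $T\leq2$, and also if $c$ is absent from the last $T$ letters of $U$. Otherwise $u=v<T$. Then $R(U,V)-R(U',V')$ is a sum of earlier values of $\eta$, each following a common suffix of length at least $T^2-T\geq(T-2)^2$. By induction these vanish modulo $\zeta^{T-2}$, and \eqref{eq:eta} proves the claim.

Removing the longest common suffix thus changes $R$ modulo $\zeta^T$ by a sum of at most $T^2$ members of a finite set. If one word becomes empty, we conclude as for insertions. Otherwise \eqref{eq:diff} expresses what remains through $\rho$ and three values of $R$ modulo $\zeta^{T-1}$. This proves finiteness.

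\emph{The automaton.} For either channel, store the last $T^2+3T$ letters of each word. Also store $R$ modulo $\zeta^T$ for all pairs of prefixes at most $3T$ letters shorter than the current ones. Entries whose lengths differ by $T$ or more vanish. The recursions above compute all other new entries from the stored data. By finiteness, only finitely many states are reachable, and they can be listed by searching from the initial state.
\end{IEEEproof}

\end{document}
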